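\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Exponential Bias of the Normal Working Likelihood with Ignorable Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal likelihood, maximized by the EM algorithm with or without an envelope structure, is routinely applied to non-normal responses that are missing at random. In this paper, we determine how large its bias can be. Suppose there are $d$ variables and each record is complete with probability at least $1-\delta$. We prove that the worst-case asymptotic bias of the regression coefficients, in standard deviations, is $\delta\sqrt d\exp\{\Theta(\delta d)\}$. The complete case estimator has bias at most $\delta$. Our upper bound needs only finite variances. The lower bound holds with normal margins, a well-conditioned covariance matrix and a polynomial sample size. Under dropout, bounded kurtosis gives a dimension-free bound for small $\delta$. Without it, exponential growth begins when $\delta\log^2d$ exceeds a constant, although the likelihood is unimodal. We also show that, for an envelope in general position, only normal errors give consistency under every ignorable mechanism. Finally, we give a constrained EM estimator that loses no efficiency under normality and has asymptotic bias at most $4\delta$ in general.
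\end{abstract}

\section{Introduction}

The envelope method \citep{cook} improves on least squares in multivariate regression by removing combinations of the responses that carry no information about the coefficients. Both estimators are derived from a normal likelihood, and with full data neither needs normality to be consistent. \citet{mly} extended the envelope method to data that are missing at random (MAR) through the EM algorithm \citep{dlr}. They proved an efficiency gain under normality. They also stated that the standard EM and the EM envelope estimators remain consistent when normality fails.

This question of robustness reaches well beyond envelopes. Normal-theory maximum likelihood is generally recommended over complete case analysis \citep{sg}, and it is applied to many variables that are not normal. Its justification under MAR \citep{rubin} requires a correct model. Otherwise the estimator converges to a maximizer of the expected working likelihood \citep{golden}, which can be computed for a given distribution \citep{rw}. \citet{yuan} proved consistency for certain linear structures and gave examples of inconsistency. \citet{zyw} studied the bias in moderated regression, and a recent preprint relates the local bias under dropout to efficiency \citep{gv}.

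It is therefore known that a bias can exist, but much less is known about its size. \citet{cn} showed that maximum likelihood has some robustness to the missingness mechanism in one dimension, and noted that the extension to higher dimensions is unclear. When a fraction of the records can be masked arbitrarily, \citet{mvbws} and \citet{vphk} obtained rates for specially designed estimators. We know of no earlier result on how the worst-case bias of the usual estimator depends on the number of variables.

In this paper, we find that dependence. First, with $d$ variables and a fraction $\delta$ of incomplete records, the worst-case bias is $\delta\sqrt d\exp\{\Theta(\delta d)\}$. Thus, adding one percent of incomplete records to a representative complete sample can turn an unbiased estimate into one that is wrong by exponentially many standard deviations. Second, dropout behaves differently from general patterns. A kurtosis bound protects against a small amount of dropout in every dimension, and without one the critical value of $\delta$ is of order $1/\log^2d$ instead of $1/d$. Third, the envelope conditions do not remove the problem. Lastly, a simple constraint on the M-step removes the dependence on $d$ at no asymptotic cost under normality.

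Exponential amplification along a sequence of regressions is familiar in offline reinforcement learning \citep{wfk}, where it comes from a large shift between two distributions. Here the complete records can have exactly the population distribution and make up almost the whole sample.

The paper is organized as follows. Section \ref{s:pre} gives the notation. Section \ref{s:lik} describes the working likelihood and shows when its limit is correct. Section \ref{s:bias} contains the bounds on the bias and the constrained estimator. Section \ref{s:dis} is a brief discussion. All proofs are in the Appendix.

\section{Preliminary}\label{s:pre}

Consider the multivariate linear regression
\begin{equation}\label{model}
Y=\beta X+\eps,\qquad Y\in\mathbb R^r,\quad X\in\mathbb R^p,
\end{equation}
where $\eps$ is independent of $X$ and has mean zero. The matrices $\Sigma=\E\eps\eps^T$ and $\Sigma_X=\E XX^T$ are finite and positive definite. Let $Z=(X^T,Y^T)^T$, $d=p+r$ and $M=\E ZZ^T$. Let $S\subseteq\{1,\ldots,d\}$ be the set of observed coordinates. The predictors are always observed, and the data are $n$ independent copies of $(S,Z_S)$. Fix $0<\delta\le1/2$ and put $\alpha=1-\delta$.

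\begin{assumption}[ignorability]\label{a:mar}
For each $s$, $P(S=s\mid Z)$ is a function of $Z_s$.
\end{assumption}

\begin{assumption}[few incomplete records]\label{a:pos}
$P(|S|=d\mid Z)\ge1-\delta$.
\end{assumption}

\noindent Assumption \ref{a:pos} is a case of the realizable contamination model of \citet{mvbws}. We call the mechanism \emph{dropout} if $S$ always has the form $\{1,\ldots,k\}$.

The envelope model postulates an orthogonal matrix $(\Gamma,\Gamma_0)$, with $\Gamma\in\mathbb R^{r\times u}$, such that the following hold.

\begin{condition}\label{c1}
$\operatorname{span}(\beta)\subseteq\operatorname{span}(\Gamma)$.
\end{condition}
\begin{condition}\label{c2}
$\Gamma^T\eps$ and $\Gamma_0^T\eps$ are independent.
\end{condition}

\noindent This is the independence form of the model used by \citet{mly}. The smallest possible $u$ is the envelope dimension.

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

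\section{The Observed Data Likelihood}\label{s:lik}

We parameterize the working model by a positive definite matrix $\Psi$, which plays the role of $M$. It determines $\beta(\Psi)=\Psi_{YX}\Psi_{XX}^{-1}$ and $\Sigma(\Psi)=\Psi_{YY}-\beta(\Psi)\Psi_{XY}$. Writing $\Psi_S$ for a principal submatrix, define
\[
F(\Psi)=\E\bigl(\log\det\Psi_S+Z_S^T\Psi_S^{-1}Z_S\bigr),
\]
and let $F_n$ be the corresponding sample average. Apart from a term that involves only $\Psi_{XX}$, $-nF_n/2$ is the normal observed data log-likelihood of $(\beta,\Sigma)$ given the predictors.

The \emph{standard estimator} minimizes $F_n$ over all $\Psi$. The \emph{envelope estimator} minimizes it over the set $\mathcal P_u$ of those $\Psi$ for which $\Sigma(\Psi)$ has a $u$-dimensional invariant subspace containing $\operatorname{span}\{\beta(\Psi)\}$. These are the estimators that the two EM algorithms are designed to compute. We measure the error in the coefficients by
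\[
B(\Psi)=\bigl\|\Sigma^{-1/2}\{\beta(\Psi)-\beta\}\Sigma_X^{1/2}\bigr\|.
\]
For one standardized predictor, this is the largest error in the slope of a linear combination of the responses, divided by the residual standard deviation of that combination.

Let $M_{cc}=\E(1\{|S|=d\}ZZ^T)$, with sample version $\hat M_{cc}$. The complete case estimator is $\beta(\hat M_{cc})$, and Assumption \ref{a:pos} gives $\alpha M\preceq M_{cc}\preceq M$. Let $K_S$ be $\Psi_S^{-1}$ padded with zeros to size $d\times d$. Then $\hat Z=\Psi K_SZ$ is the record as imputed in the E-step. The following facts are standard, and part (iii) is due to \citet{anderson}.

\begin{lemma}\label{l:basic}
Suppose $M_{cc}$ is positive definite.
\begin{enumerate}[label=(\roman*)]
\item Let $\mathcal P$ be nonempty and closed in the positive definite cone, as $\mathcal P_u$ is. Then $F$ attains its minimum on $\mathcal P$. Almost surely, any sequence in $\mathcal P$ that minimizes $F_n$ up to $o(1)$ stays in a compact subset of $\mathcal P$, and its limit points minimize $F$ on $\mathcal P$.
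\item Every stationary point of $F$ satisfies
\begin{equation}\label{fixed}
\Psi=\E\bigl(\hat Z\hat Z^T+\Psi-\Psi K_S\Psi\bigr)\succeq M_{cc}.
\end{equation}
\item Suppose the mechanism is dropout. Under $\Psi$, let $k_j^TZ$ be the residual of $Z_j$ on $Z_1,\ldots,Z_{j-1}$, and let $s_j^2$ be its variance. Then
\begin{equation}\label{factor}
F(\Psi)=\sum_{j=1}^d\bigl(\nu_j\log s_j^2+k_j^TQ_jk_j/s_j^2\bigr),
\end{equation}
where $\nu_j=P(j\in S)$ and $Q_j=\E(1\{j\in S\}ZZ^T)$. The terms can be minimized separately, and the minimizer is the only stationary point of $F$.
\end{enumerate}
\end{lemma}

By part (i), the asymptotic bias is $B(\bar\Psi)$, where $\bar\Psi$ minimizes $F$. If $u$ is selected from $\{0,\ldots,r\}$ by the observed data BIC, the selected estimator minimizes $F_n$ up to $o(1)$, because $\mathcal P_r$ is unrestricted. Hence all our results on the limit of the standard estimator also apply to the envelope estimator with BIC.

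We first ask when the limit is correct. Normal errors give the correct limit under every ignorable mechanism. For an envelope in general position, no other errors do.

\begin{proposition}\label{p:rigid}
Under Model \eqref{model}, suppose Conditions \ref{c1}--\ref{c2} hold and no row of $\Gamma$ or $\Gamma_0$ is zero. If $M$ minimizes $F$ on $\mathcal P_u$ for every mechanism satisfying Assumptions \ref{a:mar}--\ref{a:pos}, then $\eps$ is normal.
\end{proposition}

The proof follows the classical characterizations of normality by linear regression and constant conditional variance \citep{klr}. The consistency argument of \citet{mly} equates the moments of the observed variables within each pattern with their population moments. That step is valid when the data are missing completely at random, but not under Assumption \ref{a:mar} alone.

\section{The Bias of the EM Estimators}\label{s:bias}

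\subsection{General missing patterns}

The following theorem is our main result.

\begin{theorem}\label{t:general}
There are universal constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Under Model \eqref{model} and Assumption \ref{a:pos}, every minimizer $\bar\Psi$ of $F$ satisfies
\[
B(\bar\Psi)\le3\delta\sqrt d\,\exp(3\delta d/2).
\]
\item For every $d\ge4$ and $0<\delta\le1/2$, there is a model with $p=1$ satisfying Assumptions \ref{a:mar}--\ref{a:pos} for which $F$ has a unique minimizer $\bar\Psi$, and
\[
B(\bar\Psi)\ge c\,\delta\sqrt d\,\exp(c\,\delta d).
\]
If $n\ge Cd^7/\delta^4$, then with probability at least $0.99$ every minimizer of $F_n$ satisfies the same lower bound. In this model the eigenvalues of $\Sigma$ lie in $[c,C]$, the responses form two groups that are each jointly normal, and the event that a record is complete is independent of $Z$.
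\item If Assumption \ref{a:mar} is dropped, part (b) holds with $Z$ exactly multivariate normal.
\end{enumerate}
\end{theorem}

In part (b), the complete case estimator is unbiased and discards at most a fraction $\delta$ of the sample on average. Every linear combination of the responses is a sum of two normal variables, so heavy tails play no part. Part (c) shows that, when the covariance is estimated, the one-dimensional robustness observed by \citet{cn} has no dimension-free extension. The lower bound comes from the following example.

\begin{example}\label{e:pairs}
Let $t>0$ be a small universal constant. Let $m$ be the largest power of two with $4m\le d$, and put $L=\lfloor t^2\delta m/\pi\rfloor$. Take an orthonormal basis $v_0,\ldots,v_{m-1}$ of $\mathbb R^m$ with entries $\pm m^{-1/2}$. Let $X,\eta_0,\ldots,\eta_{m-1},\zeta_1,\ldots,\zeta_L$ be independent standard normal variables, and let $D\sim\mathcal N(0,tI_m)$ be independent of them. Define
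\[
W_l=\zeta_l-3\eta_{l-1}\quad(1\le l\le L),\qquad U=\sum_{l=0}^{m-1}(W_l+\eta_l)v_l,
\]
where $W_l=0$ for $l=0$ and for $l>L$.

The responses are the $m$ pairs $(U_i+D_i,U_i-D_i)$, the vector $W=(W_1,\ldots,W_L)$, and a baseline vector $V\sim\mathcal N(0,I)$ of dimension $d-1-2m-L\ge m$. For $i\le m$, $|V_i|$ is drawn above its median if $D_i>0$ and below it otherwise. In every other respect, including its signs, $V$ is generated independently of the other variables. Thus $\beta=0$.

Independently of $Z$, a record has type $0$ with probability $\omega_0=\delta/2$, has type $l\in\{1,\ldots,L\}$ with probability $\omega_l=\delta/(2L)$, and is otherwise complete. Put $\xi=\sign(X)$ for type $0$, and let $\xi$ be an independent fair sign for the other types. A record of type $l$ shows $X,V,W_1,\ldots,W_l$ and one member of each pair. It shows the larger member of pair $i$ if $\xi v_{l,i}>0$, and the smaller member otherwise. Since $V$ reveals which member is larger, the mechanism is ignorable.
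\end{example}

The intuition is as follows. With $f_l=v_l^TU$, the variables obey
\[
W_l=3(W_{l-1}-f_{l-1})+\zeta_l,\qquad f_l=W_l+\eta_l.
\]
This system is stable because $f_l$ tracks $W_l$. In a record of type $l$, many small selections add up, and $f_l$ appears to be of order $\sqrt m$ while $W_l$ is ordinary. The fitted model therefore keeps the first equation but loses the tracking. Records of type $0$ give $f_0$ a spurious slope of order $\delta\sqrt m$, and the first equation nearly triples that slope $L$ times.

The main difficulty is that the likelihood is not concave and does not factor. We prove global optimality by writing it as an average of dropout likelihoods that all have the same maximizer.

\subsection{Dropout}

Under dropout the standard likelihood is unimodal, so the limit of the standard EM algorithm does not depend on its starting value \citep{wu}.

\begin{theorem}\label{t:drop}
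Under Model \eqref{model}, suppose Assumption \ref{a:pos} holds and the mechanism is dropout. Let $\bar\Psi$ be the minimizer of $F$.
\begin{enumerate}[label=(\alph*)]
\item If $\E(a^TZ)^4\le K\{\E(a^TZ)^2\}^2$ for all $a$, and $\delta\le cK^{-1/2}$, then $B(\bar\Psi)\le CK^{1/4}\delta$.
\item Without the moment condition, $B(\bar\Psi)\le C\delta\log d$ if $\delta\log^2d\le c$. For all $d$ and $\delta$,
\[
B(\bar\Psi)\le C\exp\bigl(Cd\,e^{-c/\sqrt\delta}\bigr).
\]
\item Let $d\ge e^{C/\sqrt\delta}$ and $1\le u\le d/2$. There is such a model, with ignorable dropout, finite moments of all orders and envelope dimension $u$, for which $\bar\Psi\in\mathcal P_u$ and
\[
B(\bar\Psi)\ge\exp\bigl(d\,e^{-C/\sqrt\delta}\bigr).
\]
\end{enumerate}
\end{theorem}

Example \ref{e:pairs} satisfies the moment condition in part (a) with a universal $K$. Hence part (a) and Theorem \ref{t:general}(b) separate dropout from general patterns by an exponential factor.

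In part (c), the envelope estimator has the same limit as the standard estimator even when the true $u$ is known. The model also meets the unimodality and moment conditions in Lemma 3 of \citet{mly}, and is therefore a counterexample to that lemma. It is obtained from the following example by a triangular transformation of the responses.

\begin{example}\label{e:drop}
Put $\tau_0=(\delta/32)^{1/2}$, $w=\lceil\exp(2\pi/\tau_0)\rceil$ and $N=d-u-2$. A number $\tau\in(0,\tau_0]$ is chosen in the Appendix. For $w+1\le k\le w+N$, define $z_k\in\mathbb R^N$ by
\[
z_{k,i}=\frac1{k+1-i}\quad\text{if }1\le|k+1-i|\le w+1,\qquad z_{k,i}=0\quad\text{otherwise}.
\]
Let $e$ be the $(w+1)$th coordinate vector of $\mathbb R^N$. Let $X$ and $\xi$ be fair signs, and let $J$ be a stratum, all three independent. The outcomes $O\in\mathbb R^N$ at $N$ visits are generated as follows.
\begin{itemize}
\item For each $k$, $J=k$ with probability $1/(4N)$, and then $O=\xi(N/8)^{1/2}z_k$. If $k<N$, the subject leaves after visit $k$ with probability $32\tau^2$.
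\item $J=1$ with probability $1/4$, and then $O=\xi e$. With probability $\delta$ the subject leaves, after visit $w+1$ if $\xi=X$ and after visit $w$ otherwise.
\item $J=2$ with probability $1/2$. The subject stays, and $O$ is independent of $X$ and centered normal. Its covariance is chosen so that overall
\[
\E OO^T=I+\tau^2\sum_kz_kz_k^T+(\delta/4)ee^T.
\]
\end{itemize}
Before the visits we observe $u+1$ baseline responses. The first $u$ are $X+\eps_i$, where the $\eps_i\sim\mathcal N(0,i)$ are independent of each other and of everything else. The last is $V$, with $|V|=2J+(1+\xi)/2$ and an independent fair sign. Dropout depends only on $(X,V)$, so it is ignorable.
\end{example}

\subsection{A constrained EM}

The fitted matrices in both examples are far larger than the complete records permit under Assumption \ref{a:pos}. This suggests a remedy. Let $\mathcal P$ be either the whole positive definite cone or a set $\mathcal P_u$ containing $M$. Let $\tilde\Psi_n$ minimize $F_n$ over $\mathcal P$ subject to
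\begin{equation}\label{constraint}
\alpha\hat M_{cc}\preceq\Psi\preceq\alpha^{-2}\hat M_{cc}.
\end{equation}

\begin{proposition}\label{p:safe}
Under Model \eqref{model}, suppose Assumption \ref{a:pos} holds.
\begin{enumerate}[label=(\alph*)]
\item For every distribution and every mechanism, $\limsup_nB(\tilde\Psi_n)\le4\delta$ almost surely. The limit of the complete case estimator satisfies $B(M_{cc})\le\delta$.
\item If $\eps$ is normal and Assumption \ref{a:mar} holds, then almost surely, for all large $n$, imposing \eqref{constraint} does not change the minimizers of $F_n$ on $\mathcal P$.
\end{enumerate}
\end{proposition}

The constrained envelope estimator thus keeps the whole efficiency gain proved by \citet{mly} under normality. For the standard model, the constrained M-step has a closed form, given in Appendix \ref{app:lem}.

\section{Discussion}\label{s:dis}

We determined the worst-case bias of the normal working likelihood for general patterns, up to constants in the exponent, and located the onset of exponential growth under dropout. With full data, a wrong distributional assumption in this model costs only efficiency. With ignorable missing data it can cause a bias that is exponential in the number of responses. This matters for envelope methods, which are intended for problems with many responses.

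The lower bounds use designed examples, and we have not optimized their constants. They rule out general guarantees, but do not describe a typical data set. Theorem \ref{t:general}(b) concerns the global maximizer of the likelihood, and we do not know whether Example \ref{e:pairs} has other local maxima. No such question arises for the standard likelihood in Example \ref{e:drop}. In both examples the observed variables have mean zero within every pattern, so adding an intercept does not change the limit.

The constrained estimator requires a bound on $\delta$, and it limits the bias without removing it. We leave open which distributional conditions, short of normality, give a dimension-free bound for the unconstrained estimator under general ignorable patterns.

\appendix
\section{The derivations of examples}

\subsection*{Derivation of Example \ref{e:pairs}}

We prove parts (b) and (c) of Theorem \ref{t:general}. In Steps 1--5, the constants $c$, $C$ and those in $O(\cdot)$ do not depend on $t$, and $t$ is taken sufficiently small. For matrices, $O(\cdot)$ refers to the operator norm.

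\paragraph{Step 1. The objective function.}
Put $T=(X,V,U,W)$ and $M_T=\E TT^T$. The relations
\[
v_l^TU=W_l+\eta_l,\qquad W_l=\zeta_l-3\eta_{l-1}
\]
show that the linear map from $(\eta,\zeta)$ to $(U,W)$ and its inverse have bounded norms. Hence $cI\preceq M_T\preceq CI$. We use the coordinates $(T,D)$ in place of $Z$, which changes $F$ by a constant. In these coordinates $M=M_T\oplus tI$, so the eigenvalues of $\Sigma$ lie in $[ct,C]$.

Let $\Pi$ embed $\mathbb R^m$ as the $U$ coordinates of $T$. We also write $v_l$ for $\Pi v_l$. Let $e_X$ be the coordinate vector of $X$, so that $M_Te_X=e_X$.

For a record of type $l$, put $s=\xi\sqrt m\,v_l$ and $\sigma_i=s_i\sign(D_i)$. The member shown from pair $i$ is
\[
U_i+\sigma_iD_i=U_i+s_i|D_i|.
\]
The record therefore shows the coordinates of $T+\Pi\operatorname{diag}(\sigma)D$ that precede $W_{l+1}$. Denote this set of coordinates by $[l]$.

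The vector $\sigma$ is uniform on $\{\pm1\}^m$, and it is independent of the type and of $X,U,W,\xi,|D_1|,\ldots,|D_m|$. Given the type and $\sigma$, each $\sign(D_i)$ is still a fair sign, because $\xi$ is. So $V$ has conditional second moment $I$, and its independent signs make it uncorrelated with the other variables. It follows that the conditional second moment of $T+\Pi\operatorname{diag}(\sigma)D$ does not depend on $\sigma$. It equals
\begin{equation}\label{Ml}
M_l=M_T+t\Bigl(1-\frac2\pi\Bigr)\Pi\Pi^T+\frac{2tm}\pi v_lv_l^T+1\{l=0\}\frac b{\omega_0}(e_Xv_0^T+v_0e_X^T),
\end{equation}
where $b=\delta\sqrt{tm}/\pi$. The same formula holds if $V$ is independent of $D$. In that case $Z$ is normal, so the argument below also proves part (c).

Put $q=1-\sum_l\omega_l\ge1/2$, $A=(I,\Pi)$ and $R_\sigma=I\oplus\operatorname{diag}(\sigma)$. Define
\[
h(\Theta)=\sum_{l=0}^L\omega_l\bigl[\log\det\Theta_{[l]}+\tr\{\Theta_{[l]}^{-1}(M_l)_{[l]}\}\bigr].
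\]
Then, up to a constant,
\[
F(\Psi)=q\{\log\det\Psi+\tr(\Psi^{-1}M)\}+\E_\sigma h(AR_\sigma\Psi R_\sigma A^T).
\]

\paragraph{Step 2. A candidate minimizer.}
By Lemma \ref{l:basic}(i), $F$ has a minimizer $\bar\Psi=\Phi\oplus\Delta$ among the block diagonal matrices whose second block is diagonal with entries $\Delta_i\le2t$. Put $\Theta=A\bar\Psi A^T=\Phi+\Pi\Delta\Pi^T$. Let $K_l$ be $\Theta_{[l]}^{-1}$ padded with zeros, so that $0\preceq K_l\preceq\Theta^{-1}\preceq\Phi^{-1}$. Stationarity in $\Phi$ gives
\begin{equation}\label{Xi}
\Xi:=\Phi^{-1}-\Phi^{-1}M_T\Phi^{-1}=-q^{-1}\nabla h(\Theta)=q^{-1}\sum_l\omega_l(K_lM_lK_l-K_l).
\end{equation}
The last expression shows that $q\Xi\succeq-(1-q)\Phi^{-1}$, which is equivalent to $\Phi\succeq qM_T$. Hence $\|\Phi^{-1}\|\le C$ and $\|\Xi\|\le C$.

The derivative of $F$ in $\Delta_i$ is
\[
q\{\Delta_i^{-1}-t\Delta_i^{-2}-(\Pi^T\Xi\Pi)_{ii}\}.
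\]
If $\Delta_i=2t$, this is at least $q\{1/(4t)-C\}>0$, which contradicts minimality. Thus the derivative vanishes, and
\begin{equation}\label{Delta}
\Delta_i-\Delta_i^2(\Pi^T\Xi\Pi)_{ii}=t.
\end{equation}

\paragraph{Step 3. The candidate is the global minimizer.}
Define
\[
M_*=\bar\Psi-\bar\Psi A^T\Xi A\bar\Psi=
\begin{pmatrix}M_T&-\Phi\Xi\Pi\Delta\\-\Delta\Pi^T\Xi\Phi&\Delta-\Delta\Pi^T\Xi\Pi\Delta\end{pmatrix}.
\]
Since $\Phi\Xi=I-M_T\Phi^{-1}$ is bounded, the off-diagonal blocks are $O(t)$. By \eqref{Delta}, the lower block is $tI+O(t^2)$ and its diagonal entries are exactly $t$. The Schur complement of $M_T$ is therefore $tI+O(t^2)$, so $M_*$ is positive definite. Moreover, $\E_\sigma R_\sigma M_*R_\sigma=M$. Consequently,
\begin{equation}\label{average}
F(\Psi)=\E_\sigma F_*(R_\sigma\Psi R_\sigma),
\end{equation}
where
\[
F_*(\Psi)=q\{\log\det\Psi+\tr(\Psi^{-1}M_*)\}+h(A\Psi A^T).
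\]
By \eqref{Xi} and the definition of $M_*$, the gradient of $F_*$ vanishes at $\bar\Psi$.

In the coordinates $(X,V,U+D,W,D)$, the function $F_*$ is the objective function of a dropout problem whose complete records have a positive definite second moment. Lemma \ref{l:basic}(iii) shows that $\bar\Psi$ is its unique minimizer. Since $R_\sigma\bar\Psi R_\sigma=\bar\Psi$ for every $\sigma$, \eqref{average} shows that $\bar\Psi$ is also the unique minimizer of $F$.

\paragraph{Step 4. The fitted regressions.}
In this dropout problem, the complete records give $(X,V,U+D,W)$ the second moment
\[
G=AM_*A^T=\Theta-\Theta\Xi\Theta=M_T+O(t).
\]
We need a sharper bound on its $X$ column. Put $\theta=\Phi e_X-e_X$. Since $\Phi e_X=\Theta e_X$ and $K_l\Theta e_X=e_X$, multiplying \eqref{Xi} by $\Phi e_X$ gives
\[
\Xi\Phi e_X=\Phi^{-1}\theta,\qquad
\Bigl(q\Phi^{-1}+\sum_l\omega_lK_l\Bigr)\theta=bK_0v_0.
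\]
Take the inner product of the second equation with $\theta$ and use $K_0\preceq\Phi^{-1}\preceq CI$. We obtain $\theta^T\Phi^{-1}\theta\le Cb^2$, and hence $|\Phi^{-1}\theta|\le Cb$. Therefore
\begin{equation}\label{GX}
Ge_X=e_X+g,\qquad g=-\Pi\Delta\Pi^T\Phi^{-1}\theta,\qquad|g|\le Ctb.
\end{equation}

All records of the dropout problem show $(X,V,U+D)$, and the pooled second moment of $X$ is one. By \eqref{Ml} and \eqref{GX}, the fitted slope $\beta_0$ of $(V,U+D)$ on $X$ is $bv_0+qg$. Thus
\begin{equation}\label{seed}
|\beta_0-bv_0|\le Ctb.
\end{equation}

Now let $1\le j\le L$. The regression of $W_j$ on its predecessors uses the matrix
\[
Q_j=qG+\sum_{l\ge j}\omega_lM_l=\nu_jM_T+\kappa\sum_{l=j}^Lv_lv_l^T+O(t),
\]
where $\nu_j=q+\sum_{l\ge j}\omega_l\in[1/2,1]$ and $\kappa=\delta tm/(\pi L)\ge1/t$. Let $k_j$ be the fitted residual vector, as in \eqref{factor}. Let $k_j^0$ be the vector for which
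\[
(k_j^0)^TT=W_j-3W_{j-1}+3v_{j-1}^TU=\zeta_j.
\]
Then $v_l^Tk_j^0=0$ for $l\ge j$. Also $M_Tk_j^0=\E(T\zeta_j)$ is the sum of $v_j$ and the coordinate vector of $W_j$.

The difference $y=k_j-k_j^0$ is supported on the predecessors of $W_j$, so the normal equations give $y^TQ_jk_j=0$. Hence
\[
c|y|^2+\kappa(v_j^Ty)^2\le y^TQ_jy=-y^TQ_jk_j^0\le|v_j^Ty|+Ct|y|.
\]
As $x-\kappa x^2\le t$ for every $x$, we get $|y|\le C\sqrt t$. The normal equation for $X$ reads $(\nu_je_X+qg)^Tk_j=0$. Together these give
\begin{equation}\label{rows}
|k_j-k_j^0|\le C\sqrt t,\qquad|e_X^Tk_j|\le Ctb.
\end{equation}

\paragraph{Step 5. Growth of the slopes.}
Let $\Psi$ be any matrix with $F(\Psi)\le F(\bar\Psi)+t^3\delta^2$. By \eqref{average}, some $\Psi'=R_\sigma\Psi R_\sigma$ has $F_*(\Psi')\le F_*(\bar\Psi)+t^3\delta^2$. Each separately minimized part of $F_*$ is then within $t^3\delta^2$ of its minimum. We first check that \eqref{seed} and \eqref{rows} also hold for $\Psi'$, with a larger $C$.

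If its slope $\beta_0$ differs from the optimal one by $y$, the regression of $(V,U+D)$ on $X$ exceeds its minimum by at least $\log(1+y^T\Sigma_0^{-1}y)$. Here $\Sigma_0$ is the optimal residual covariance, and $\|\Sigma_0\|\le Cm$ by \eqref{Ml}. Thus $|y|^2\le Cmt^3\delta^2\le Ct^2b^2$.

If its $j$th residual vector differs from $k_j$ by $y$, that regression exceeds its minimum by at least $\nu_j\log(1+y^TQ_jy/k_j^TQ_jk_j)$. We have $Q_j\succeq cI$ and $k_j^TQ_jk_j\le(k_j^0)^TQ_jk_j^0\le C$. Thus $|y|\le Ct^{3/2}\delta\le Ct\min(1,b)$. This proves the assertion.

Put $\gamma_0=b$, and let $-\gamma_j$ be the slope of $W_j$ on $X$. This slope is the same under $\Psi$ and $\Psi'$. Each residual is uncorrelated with $X$ under $\Psi'$, so \eqref{seed} and \eqref{rows} yield
\[
|\gamma_j-3\gamma_{j-1}|\le C\sqrt t\,(\gamma_0^2+\cdots+\gamma_{j-1}^2)^{1/2},\qquad1\le j\le L.
\]
If the sequence has at least doubled at each earlier step, the square root is at most $2\gamma_{j-1}$. For small $t$, induction therefore gives $\gamma_j\ge2\gamma_{j-1}$ for all $j$.

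When $L\ge1$, the variance of $W_L$ is $10$, and we conclude that $B(\Psi)\ge2^Lb/\sqrt{10}$. When $L=0$, the same bound follows from \eqref{seed}, applied to the combination $v_0^T\{U+\operatorname{diag}(\sigma)D\}$, whose variance is $1+t$. We now fix $t$. Since $m>d/8$,
\begin{equation}\label{near}
F(\Psi)\le\min F+t^3\delta^2\quad\Longrightarrow\quad B(\Psi)\ge c\,\delta\sqrt d\,e^{c\delta d}.
\end{equation}

\paragraph{Step 6. Finite samples.}
Return to the original coordinates and put $\chi=Z^TM^{-1}Z$. The margins of $Z$ are normal and $M$ is well conditioned, so $\E\chi^2\le Cd^2$. By Chebyshev's inequality, if $n\ge Cd^2$ then the following hold with probability at least $0.995$: at least a quarter of the records are complete, $\hat M_{cc}\succeq M/4$, and the sample mean of $\chi$ is at most $2d$.

On this event, any minimizer $\Psi$ of $F_n$ satisfies $\Psi\succeq M/4$, by the sample version of \eqref{fixed}. Let $\Lambda$ be the largest eigenvalue of $M^{-1}\Psi$. Eigenvalue interlacing and $F_n(\Psi)\le F_n(M)$ give $\frac14\log\Lambda-d\log4\le2d$. Hence $\Psi$ belongs to
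\[
\mathcal K=\{\Psi:M/4\preceq\Psi\preceq e^{14d}M\}.
\]
The same argument shows that $\bar\Psi\in\mathcal K$.

On $\mathcal K$, the loss $\log\det(M_S^{-1}\Psi_S)+Z_S^T\Psi_S^{-1}Z_S$ is bounded in absolute value by $16(d^2+\chi)$. It is also Lipschitz with this constant, in the operator norm of $M^{-1/2}\Psi M^{-1/2}$. The bracketing number of this class at relative size $x\le1$ is therefore at most $(Ce^{14d}/x)^{d^2}$.

The expected supremum of an empirical process is at most a universal constant times its $L^2$ bracketing entropy integral \citep[Corollary 19.35]{vdv}. The sample and population means of the loss thus differ by at most $Cd^{7/2}/\sqrt n$, uniformly on $\mathcal K$, with probability at least $0.995$. For $n\ge Cd^7/\delta^4$, every minimizer of $F_n$ then satisfies the hypothesis of \eqref{near}. \qed

\subsection*{Derivation of Example \ref{e:drop}}

We prove Theorem \ref{t:drop}(c). The classical bound $|\sum_{k=1}^{w+1}k^{-1}\sin kx|\le2$ and Parseval's identity give $\sum_kz_kz_k^T\preceq16I$. The strata other than $J=2$ thus contribute at most $3I/4$ to $\E OO^T$, so the required normal distribution exists. Assumption \ref{a:pos} holds because $32\tau^2\le\delta$.

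\paragraph{Step 1. The fitted regressions.}
Put $x_k=1/(k+1)$ for $0\le k\le w$, and $x_k=0$ for $k>w$. Define
\[
H=(x_{i+j})_{0\le i,j\le w},\qquad H'=(x_{i+j+1})_{0\le i,j<w},
\]
and let $a=(a_0,\ldots,a_w)^T$ be the first column of $(I+\tau^2H^2)^{-1}$.

Within every pattern, $V,\eps_1,\ldots,\eps_u$ are orthogonal to $X$ and $O$, so they receive zero coefficients in the regressions for $O$. Among the subjects who attend visit $j\ge w+1$, the unnormalized second moment of $(O_1,\ldots,O_j)$ is the leading block of
\[
I+\tau^2\sum_{k\ge j}z_kz_k^T+1\{j=w+1\}(\delta/8)ee^T.
\]
The corresponding cross moment with $X$ is $1\{j=w+1\}(\delta/8)e$. For $j\ge w+2$, the leading block equals $I+\tau^2H^2$ on $(O_j,O_{j-1},\ldots,O_{j-w})$, and these variables are orthogonal to the earlier ones.

Let $\gamma_j$ be the fitted slope of $O_j$ on $X$. Everyone attends the first $w$ visits, so Lemma \ref{l:basic}(iii) gives
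\begin{equation}\label{recur}
\gamma_1=\cdots=\gamma_w=0,\qquad\gamma_{w+1}\ge\delta/8,\qquad\sum_{i=0}^wa_i\gamma_{j-i}=0\quad(w+2\le j\le N).
\end{equation}

\paragraph{Step 2. The recursion is unstable.}
Let $\ell=\sum_kx_k\ge\log w$. We have $\tr H+\tr H'=\ell$, and both squared Frobenius norms are at most $\ell$. Both operator norms are at most $\pi$, by Hilbert's inequality. Define $\varphi(\tau)=\sum_\lambda\arctan(\tau\lambda)$, where $\lambda$ runs over the eigenvalues of $H$ and $H'$. Since $\arctan x\ge x-|x|^3/3$,
\[
\varphi(\tau_0)\ge\tau_0\ell(1-2\pi\tau_0^2/3)\ge\tau_0\ell/2\ge\pi.
\]
Choose $\tau\in(0,\tau_0]$ with $\varphi(\tau)=\pi$.

Let $P(z)=\sum_{k=0}^wa_kz^k$. The matrix $(I+\tau^2H^2)^{-1}$ is the real part of $(I+\mathrm i\tau H)^{-1}$. Lemma \ref{l:hankel} therefore gives
\[
P(1)=\operatorname{Re}\frac{\det(I-\mathrm i\tau H')}{\det(I+\mathrm i\tau H)}
=\Bigl\{\frac{\det(I+\tau^2H'^2)}{\det(I+\tau^2H^2)}\Bigr\}^{1/2}\cos\varphi(\tau)=-\sqrt{a_0}.
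\]
The last equality is Cramer's rule, because $H'^2$ is $H^2$ without its first row and column.

Now $P(0)=a_0\ge(1+\pi^2\tau^2)^{-1}\ge1/2$, so $P(1)\le-1/2$. Since $|a|\le1$, we have $|P'|\le w\sum_k|a_k|\le w^2$ on $[0,1]$. Hence $P$ has a root $\rho$ with $0<\rho\le1-1/(2w^2)$.

By \eqref{recur}, the product $P(z)\sum_{k=0}^{N-w-1}\gamma_{w+1+k}z^k$ consists of the constant $a_0\gamma_{w+1}$ and at most $w$ terms of degree at least $N-w$. Evaluating it at $\rho$ gives $a_0\gamma_{w+1}\le w^2\rho^{N-w}\max_j|\gamma_j|$. Every $O_j$ has true slope zero and variance less than two. Thus
\[
B(\bar\Psi)\ge\frac{\delta}{16\sqrt2\,w^2}\exp\Bigl(\frac{N-w}{2w^2}\Bigr).
\]
As $N\ge d/2-2$ and $\log w\le37/\sqrt\delta$, this is at least $\exp(de^{-C/\sqrt\delta})$ when $d\ge e^{C/\sqrt\delta}$ and $C$ is large.

\paragraph{Step 3. The envelope structure.}
The fitted error covariance has the form $\operatorname{diag}(1,\ldots,u)\oplus\Sigma_1$. Apply to $(V,O)$ the inverse of the lower triangular Cholesky factor of $\Sigma_1$. This preserves the dropout patterns, ignorability and $B(\bar\Psi)$, and it turns $\Sigma_1$ into $I$.

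The fitted covariance now has only the eigenvalues $1,\ldots,u$. The projections of the fitted slope on its $u$ eigenspaces span an invariant subspace, so $\bar\Psi\in\mathcal P_u$. For the true model, Conditions \ref{c1}--\ref{c2} hold with $\Gamma$ spanning the first $u$ coordinates. No smaller subspace works, since $\beta$ is a sum of $u$ eigenvectors of $\Sigma$ with distinct eigenvalues. \qed

\section{Proof of Theorems and Propositions}

\subsection*{Proof of Proposition \ref{p:rigid}}

Fix $j$. Consider the mechanism that deletes only $Y_j$, with a probability $g(X,\eps_{-j})\in[0,\delta]$. It is ignorable, since $\eps_{-j}$ is a function of $(X,Y_{-j})$. Writing $K=\Sigma(\Psi)^{-1}$, we obtain $F$ from the full data objective by subtracting
\[
\E\Bigl[g(X,\eps_{-j})\Bigl\{-\log K_{jj}+\bigl[K\{Y-\beta(\Psi)X\}\bigr]_j^2/K_{jj}\Bigr\}\Bigr].
\]
The matrix $M$ minimizes the full data objective. The displayed quantity must therefore have derivative zero at $M$ along every smooth curve in $\mathcal P_u$.

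From now on, let $K=\Sigma^{-1}$, $\Omega=\Gamma^T\Sigma\Gamma$ and $\rho=(K\eps)_j$. Multiplying $\Sigma$ by a scalar gives $\E\{g(1-\rho^2/K_{jj})\}=0$. Moving $\beta$ in a direction $\Gamma A$ gives $\E\{g\rho(K\Gamma AX)_j\}=0$. Row $j$ of $K\Gamma=\Gamma\Omega^{-1}$ is nonzero, so we can choose $A$ with $(K\Gamma AX)_j=X_1$. Since $g$ is arbitrary and $X$ is independent of $\eps$,
\begin{equation}\label{cond}
\E(\rho\mid\eps_{-j})=0,\qquad\E(\rho^2\mid\eps_{-j})=K_{jj}.
\end{equation}

Near the origin, write the characteristic function of $\eps$ as $\exp\{-s^T\Sigma s/2+\psi(s)\}$. The function $\psi$ is twice continuously differentiable. Let $\partial$ denote differentiation in the direction $Ke_j$, where $e_j$ is the $j$th coordinate vector. By \eqref{cond}, $\partial\psi=\partial^2\psi=0$ on the hyperplane $s_j=0$. The derivatives of $\partial\psi$ along this hyperplane also vanish, and $Ke_j$ is transversal to it. Hence $\nabla^2\psi(s)Ke_j=0$ when $s_j=0$.

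Condition \ref{c2} gives $\psi(s)=\psi_1(\Gamma^Ts)+\psi_0(\Gamma_0^Ts)$, where $\psi_1$, $\psi_0$ and their gradients vanish at zero. Therefore
\[
\nabla^2\psi_1(\Gamma^Ts)\,\Omega^{-1}\Gamma^Te_j=0\qquad\text{when }s_j=0.
\]
Row $j$ of $\Gamma_0$ is nonzero, so $\Gamma^T$ maps this hyperplane onto $\mathbb R^u$. Thus $\nabla^2\psi_1$ annihilates $\Omega^{-1}\Gamma^Te_j$ in a neighborhood of zero. These vectors span $\mathbb R^u$ as $j$ varies, so $\psi_1=0$ near zero. The same argument applies to $\psi_0$. A characteristic function that agrees with a normal one near zero agrees with it everywhere. \qed

\subsection*{Proof of Theorem \ref{t:general}}

It remains to prove part (a). By Assumption \ref{a:pos}, the law of $(Z,S)$ is a mixture of two laws, under both of which $Z$ has its true distribution. The first has weight $\alpha$ and only complete records. We write $\E'$ for expectation under the second, which has weight $\delta$. Equation \eqref{fixed} becomes
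\begin{equation}\label{mix}
\bar\Psi=\alpha M+\delta\,\E'\bigl(\hat Z\hat Z^T+\bar\Psi-\bar\Psi K_S\bar\Psi\bigr).
\end{equation}
In particular, $\bar\Psi\succeq M/2$ and $\bar\Psi_{XX}=\Sigma_X$. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $M^{-1}\bar\Psi$, and let $\Lambda\ge1$ be the largest.

The quantity $B(\bar\Psi)$ is the maximum of $a^T\bar\Psi a'$, where $a^TZ$ is a linear function of $\eps$, $a'^TZ$ is a linear function of $X$, and both have second moment one. Since $X$ is observed, \eqref{mix} gives $a^T\bar\Psi a'=\delta\E'\{(a^T\hat Z)(a'^TZ)\}$. It also gives $\delta\E'(a^T\hat Z)^2\le\Lambda-\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{BL}
B(\bar\Psi)^2\le\delta(\Lambda-\alpha).
\end{equation}
A further consequence of \eqref{mix} is that, for any $\mu\ge1$,
\begin{equation}\label{mu}
\E'(a^T\hat Z)^2\le2\mu\,a^T\bar\Psi a\ \text{ for all }a\quad\Longrightarrow\quad\Lambda-\alpha\le3\delta\mu\Lambda.
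\end{equation}
We may always take $\mu=d$, since $(a^T\hat Z)^2\le(a^T\bar\Psi a)(Z^T\bar\Psi^{-1}Z)$ and $\E Z^T\bar\Psi^{-1}Z\le2d$.

To bound $\Lambda$, we compare $\bar\Psi$ with $M$. Interlacing gives $\log\det(M_S^{-1}\bar\Psi_S)\ge\sum_i\min(\log\lambda_i,0)$. Also $\E'Z_S^TM_S^{-1}Z_S\le d$. Hence
\[
0\ge F(\bar\Psi)-F(M)\ge\sum_i\bigl\{\alpha(\log\lambda_i+\lambda_i^{-1}-1)+\delta\min(\log\lambda_i,0)\bigr\}-\delta d.
\]
Each summand is at least $\log\alpha+\delta\ge-\delta^2$. It follows that $\alpha(\log\Lambda-1)\le(\delta+\delta^2)d$, and so $\Lambda\le e^{1+3\delta d}$. Now \eqref{BL} and \eqref{mu} give
\[
B(\bar\Psi)^2\le3\delta^2d\Lambda\le9\delta^2d\,e^{3\delta d}.
\]
\qed

\subsection*{Proof of Theorem \ref{t:drop}}

It remains to prove parts (a) and (b). Let $\xi_j=k_j^TZ/s_j$ be the standardized residuals under $\bar\Psi$. Every linear function can be written as $a^TZ=\sum_jy_j\xi_j$ with $|y|^2=a^T\bar\Psi a$. Under dropout, $a^T\hat Z=\sum_{j\in S}y_j\xi_j$ is a partial sum of this series. Since $M\preceq2\bar\Psi$,
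\begin{equation}\label{bessel}
\E\Bigl(\sum_jy_j\xi_j\Bigr)^2\le2|y|^2\qquad\text{for all }y.
\end{equation}

By Lemma \ref{l:max}(i), the hypothesis of \eqref{mu} holds with $\mu=(1+\lceil\log_2d\rceil)^2$. Under the moment condition, Lemma \ref{l:max}(ii) shows that it holds with $\mu=C\sqrt K$. If $6\delta\mu\le1$, then \eqref{mu} gives $\Lambda\le2$, and \eqref{BL} gives $B(\bar\Psi)^2\le6\mu\delta^2$. This proves part (a) and the first assertion of part (b).

For $\delta>1/16$, the second assertion follows from Theorem \ref{t:general}(a). Otherwise put $w=2^{\lfloor1/(4\sqrt\delta)\rfloor-1}$, so that $\delta(1+\log_2w)^2\le1/16$. Write $\|\cdot\|_2$ for the $L^2$ norm, and define
\[
\Lambda_k=\max\Bigl\{\sum_{j\le k}y_j^2:\Bigl\|\sum_{j\le k}y_j\xi_j\Bigr\|_2\le1\Bigr\}.
\]
Then $\Lambda_0=0$ and $\Lambda_d=\Lambda$.

Let $k<k'\le\min(k+w,d)$, and suppose $g=\sum_{j\le k'}y_j\xi_j$ has $\|g\|_2\le1$. Put $\rho^2=\sum_{k<j\le k'}y_j^2$. Split $g=g_1+g_2+g_3$, where $g_1$ contains the terms with $j\le k$, $g_2$ the later terms with $j\in S$, and $g_3$ the later terms with $j\notin S$.

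The normal equations for \eqref{factor} say that $\E(1\{j\in S\}\xi_j\xi_i)=\nu_j1\{i=j\}$ for $i\le j$. Hence $\E g_1g_2=0$ and $\|g_2\|_2^2\ge\rho^2/2$. The tail sum $g_3$ vanishes on complete records. Lemma \ref{l:max}(i), applied in reverse order, gives
\[
\|g_3\|_2^2\le2\delta(1+\log_2w)^2\rho^2\le\rho^2/8.
\]
Therefore $\rho/\sqrt2\le\|g_1+g_2\|_2\le1+\rho/\sqrt8$, and so $\rho^2\le8$.

By \eqref{bessel}, $\|g_1\|_2\le1+\sqrt2\rho\le5$. Thus $\Lambda_{k'}\le25\Lambda_k+8$, and iteration gives $\Lambda\le25^{\lceil d/w\rceil}$. The assertion follows from \eqref{BL}. \qed

\subsection*{Proof of Proposition \ref{p:safe}}

We use the following form of Wielandt's inequality: if $aM\preceq\Psi\preceq bM$, then $B(\Psi)\le(b-a)/(2\sqrt{ab})$. To verify it, work in the coordinates $(\Sigma_X^{-1/2}X,\Sigma^{-1/2}\eps)$. There $M=I$, and $B(\Psi)$ is the norm of $A=\Psi_{\eps X}\Psi_{XX}^{-1}$. The $XX$ block of $(\Psi-aI)(bI-\Psi)\succeq0$ gives
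\[
A^TA\preceq(a+b)\Psi_{XX}^{-1}-ab\,\Psi_{XX}^{-2}-I\preceq\frac{(b-a)^2}{4ab}I.
\]

Since $\alpha M\preceq M_{cc}\preceq M$, we get $B(M_{cc})\le\delta/(2\sqrt\alpha)\le\delta$. Also $\alpha M_{cc}\prec M\prec\alpha^{-2}M_{cc}$. Hence, almost surely, a fixed neighborhood of $M$ satisfies \eqref{constraint} for all large $n$, and $\tilde\Psi_n$ exists. Its limit points lie between $\alpha^2M$ and $\alpha^{-2}M$. Their bias is at most $(\alpha^{-2}-\alpha^2)/2\le4\delta$, which proves part (a).

Under the conditions of part (b), $F(\Psi)-F(M)$ is the sum of two terms. The first is the normal discrepancy between $\Sigma_X$ and $\Psi_{XX}$. The second is twice the Kullback--Leibler divergence between the observed data laws given $X$, in which the mechanism cancels. By Assumption \ref{a:pos}, the sum is positive unless $\Psi=M$. Lemma \ref{l:basic}(i) then shows that all minimizers of $F_n$ on $\mathcal P$ converge to $M$. They therefore satisfy \eqref{constraint} for all large $n$. \qed

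\section{Lemmas and algorithm}\label{app:lem}

\subsection*{Proof of Lemma \ref{l:basic}}

(i) Let $\lambda_i$ be the eigenvalues of $\Psi$, let $a_n$ be the fraction of complete records, and let $b_n$ be the smallest eigenvalue of $\hat M_{cc}$. By interlacing,
\[
F_n(\Psi)\ge\sum_i\{a_n\max(\log\lambda_i,0)+\min(\log\lambda_i,0)+b_n/\lambda_i\},
\]
and similarly for $F$. Both $a_n$ and $b_n$ have positive limits, so the sublevel sets eventually lie in a fixed compact set. There are finitely many patterns, so $F_n\to F$ uniformly on compact sets almost surely. The assertions follow.

(ii) The gradient of $F$ is $\E(K_S-K_SZZ^TK_S)$. Multiplying it on both sides by $\Psi$ gives the equality in \eqref{fixed}. The integrand there is positive semidefinite, and it equals $ZZ^T$ on complete records.

(iii) Factor the normal density into successive conditional densities. The pairs $(k_j,s_j^2)$ vary independently, and each term is a normal linear regression with positive definite $Q_j$. \qed

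\subsection*{Review of maximal inequalities}

Part (i) below is the Rademacher--Menshov inequality. Both parts can be found in \citet{moricz}.

\begin{lemma}\label{l:max}
Let $G_0=0,G_1,\ldots,G_N$ be random variables, and let $b_1,\ldots,b_N\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\E(G_k-G_i)^2\le\sum_{i<j\le k}b_j$ for all $i<k$, then
\[
\E\max_kG_k^2\le(1+\lceil\log_2N\rceil)^2\sum_jb_j.
\]
\item If $\E(G_k-G_i)^4\le(\sum_{i<j\le k}b_j)^2$ for all $i<k$, then $\E\max_kG_k^4\le C(\sum_jb_j)^2$.
\end{enumerate}
\end{lemma}

\subsection*{A determinant identity}

Formulas of the following kind arise in discrete scattering theory \citep{gc}. Our use of it in Example \ref{e:drop} was suggested by the area criterion for eigenvalues of Zakharov--Shabat systems \citep{ks}.

\begin{lemma}\label{l:hankel}
Let $x_k$ be complex numbers with $x_k=0$ for $k>w$. Put $H=(x_{i+j})_{0\le i,j\le w}$ and $H'=(x_{i+j+1})_{0\le i,j<w}$. If $I+H$ is invertible, the entries in the first column of its inverse sum to $\det(I-H')/\det(I+H)$.
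\end{lemma}

\begin{proof}
By Cramer's rule, the sum times $\det(I+H)$ is the determinant of $I+H$ with row $0$ replaced by ones. For $j=0,\ldots,w-1$ in turn, subtract column $j+1$ from column $j$. Row $0$ becomes $(0,\ldots,0,1)$. Expanding along it leaves $(-1)^w$ times a minor with rows $1\le i\le w$ and columns $0\le j<w$.

In this minor, replace row $i$ by the sum of rows $i,\ldots,w$. The sums telescope, and entry $(i,j)$ becomes $x_{i+j}-1\{i=j+1\}$. The minor is therefore $\det(H'-I)=(-1)^w\det(I-H')$.
\end{proof}

\subsection*{The constrained EM algorithm}

For the standard model, start from $\Psi=\hat M_{cc}$ and repeat the following steps.
\begin{enumerate}
\item Compute $A=n^{-1}\sum_i(\hat Z_i\hat Z_i^T+\Psi-\Psi K_{S_i}\Psi)$.
\item Replace each eigenvalue of $\hat M_{cc}^{-1/2}A\hat M_{cc}^{-1/2}$ by the nearest point of $[\alpha,\alpha^{-2}]$, and call the result $A'$.
\item Set $\Psi=\hat M_{cc}^{1/2}A'\hat M_{cc}^{1/2}$.
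\end{enumerate}
By von Neumann's trace inequality, Steps 2--3 minimize $\log\det\Psi+\tr(\Psi^{-1}A)$ subject to \eqref{constraint}. Hence $F_n$ never increases. Eigenvalue truncation of this kind has been used for normal mixtures \citep{ingrassia}. As with any EM algorithm, the iteration need not reach the global minimum that defines $\tilde\Psi_n$.

\end{document}
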